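# The Price of Hiding Communication: Optimal Rates for Fast–Slow Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed optimizer can shorten its critical path by acting on a low-precision message at once and receiving a high-precision message later. The DUO framework of Jia et al. uses this design to train language models. Its convergence bound leaves open what the two messages can achieve together.

We determine this for smooth convex optimization in high dimension. Suppose that each of $n$ workers broadcasts $b$ bits per coordinate immediately, and a long message with latency $\tau$. The optimal error after $T$ rounds is $\Theta(s^2LR^2/T^2)$, where

$$s=1+\min\Big\{\tau,\ \sqrt{\frac{\tau}{nb}},\ \frac1{b\sqrt n}\Big\}.$$

The lower bound holds for all randomized protocols, with arbitrary encoders and unlimited local computation. In the middle regime, the two channels together are polynomially faster than either alone.

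For DUO's one-step latency we also find the exact leading constant. With a single gradient encoder, the best deterministic method has error $\big(1+\frac{3}{2^{b+1}-1}+o(1)\big)LR^2/T^2$.

## 1 Introduction

Data-parallel training stalls whenever a worker must wait for a message. Compression shortens the wait by sending fewer bits. Overlapping removes it by continuing with old information. Each has a cost in convergence, and both costs have been studied extensively [2, 3, 4].

Jia et al. [1] combine the two remedies in DUO. A compressed gradient drives a provisional update, which is replaced one step later when the full-precision gradient arrives. They report losses close to those of uncompressed training, even with one-bit or zero-bit fast gradients. Their theorem gives an $O(1/\sqrt T)$ rate for SGD. However, the quality of the fast gradient changes that bound by at most an absolute constant, so it cannot tell us how many fast bits are needed.

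This leads to the question studied here: *how many bits must stay on the critical path, if everything else may arrive late?*

The paper makes three contributions.

- We determine the minimax rate, up to absolute constants, as a function of the number of workers, the fast bit rate and the latency (Theorem 4.3). It contains a regime $\sqrt{\tau/(nb)}$ that neither channel has alone.
- We prove a lower bound for protocols that have both many rounds and many bits, and are limited only by when those bits arrive. It needs no span assumption and no oracle model.
- We find the exact asymptotic cost of $b$-bit fast gradients for deterministic methods at one-step latency (Theorem 4.5). Zero, one and four bits multiply the optimal error by $4$, $2$ and $34/31$.

## 2 Background and Motivation

### 2.1 Fast–Slow Communication

Worker $p$ holds a function $f_p$ on $\mathbb R^d$, and the workers minimize $f=\frac1n\sum_p f_p$. In each round, every worker broadcasts a short *fast* message and a long *slow* message. Only the fast message is available in the next round, unless the latency is zero. DUO corresponds to $\tau=1$.

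**Table 1: Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of workers | $T$ | number of rounds |
| $b$ | fast bits per coordinate | $K$ | slow bits per coordinate |
| $\tau$ | latency of slow messages | $L,\ R$ | smoothness, initial distance |

### 2.2 Rates for a Single Channel

**Latency.** Arjevani and Shamir [5] prove an $\Omega(\sqrt{LR^2/\varepsilon})$ round bound under a structural assumption on the algorithm. Arjevani, Shamir and Srebro [3] show that gradient delay has a multiplicative cost for span methods. In a different network model, Tyurin [6] leaves tight bounds under both bandwidth and latency constraints as future work.

**Bandwidth.** Tsitsiklis and Luo [7] prove that $\Omega(d\log(1/\varepsilon))$ bits are necessary. The closest result to Theorem 4.3 is due to He, Huang and Yuan [4]. For independent unbiased compressors of relative variance $\omega$, they identify the slowdown $1+\omega/\sqrt n$. Their lower bound concerns linear-spanning algorithms and a compressor chosen by the adversary. There is no slow channel.

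### 2.3 Exact Rates

With exact gradients, the optimal deterministic error is $(1+o(1))LR^2/T^2$. Kim and Fessler [8] give the algorithm and Drori [9] the lower bound. Lin, Kostina and Hassibi [10] recover unquantized linear rates with finitely many bits. Their worker evaluates gradients at a privately corrected point. In synchronous training, as in DUO, the evaluation point is shared and must be computed from delivered messages.

### 2.4 Motivation

A fast–slow protocol interacts $T$ times, and each worker sends about $KdT$ bits. With zero latency, these resources suffice for error $O(LR^2/T^2)$. Therefore **no lower bound in terms of rounds and total bits, separately or jointly, can establish a slowdown**.

We must instead show that a long old message and a short fresh one cannot imitate a long fresh one. This is delicate. A worker can send several candidate vectors in advance and select one later, or send an encrypted vector and later release a short key.

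## 3 The Algorithms

Throughout this section we rescale so that $L=R=1$.

### 3.1 Compressors

We use two standard kinds of compressor. The small floor $\zeta$ lets us count every bit, including those that encode the scale.

**Lemma 3.1.** *Fix $\zeta\in(0,1]$, $G>0$, $b>0$ and $q\in(2^{-b},1]$. For all sufficiently large $d$, the following $\lfloor bd\rfloor$-bit compressors exist.*

*(a) If $b\le1$, a compressor $\mathcal Q$ using shared randomness such that, for $\|v\|\le G$,*
$$\mathbb E\,\mathcal Q(v)=v,\qquad \mathbb E\|\mathcal Q(v)-v\|^2\le\tfrac2b(\|v\|^2+\zeta^2).$$

*(b) A deterministic compressor $\mathcal C_q$ such that $\|\mathcal C_q(v)-v\|\le\|v\|$ for all $v$ and, for $\|v\|\le G$,*
$$\|\mathcal C_q(v)-v\|^2\le q^2(\|v\|^2+\zeta^2).$$

In particular, $\mathcal C_{1/8}$ needs only $4d$ bits. For $b=0$ we use $\mathcal C_1=0$.

### 3.2 Anchored Fast–Slow Acceleration

Algorithm 1 keeps a public estimate $h_p$ of each local gradient at an anchor $\bar x$. Fast messages describe deviations from these estimates. The coupling follows Katyusha and Varag [11, 12], and the compression of gradient differences follows DIANA and ADIANA [13, 14]. The epoch length $\ell$ is the time needed to deliver $4d$ bits by the quicker channel.

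**Algorithm 1: Anchored fast–slow acceleration**

*Parameters:* $b\le1$, $\ \ell=\min\{\tau+1,\lceil5/b\rceil\}$, $\ \Gamma=\min\{\frac14,\frac{nb}{16\ell}\}$.

*Initialize* $A=1$ and $y_0=z_0=\bar x=h_p=0$. *Repeat the following epoch, and finally output $\bar x$.*

1. Set $c=A/\ell$, $\ a=\min\{c,\sqrt{\Gamma A}\}$, $\ W_t=A+ta/2$, and $B_t=W_{t-1}+c+a$.
2. For $t=1,\dots,\ell$, using one fast round each:
   - $x_t=(W_{t-1}y_{t-1}+c\bar x+az_{t-1})/B_t$;
   - $g_t=\frac1n\sum_p\big[h_p+\mathcal Q(\nabla f_p(x_t)-h_p)\big]$, with independent copies of $\mathcal Q$;
   - $z_t$ is the projection of $z_{t-1}-ag_t$ onto the unit ball;
   - $y_t=x_t+\frac a{B_t}(z_t-z_{t-1})$.
3. Draw $J$ uniformly from $\{1,\dots,\ell\}$ and set $\bar x\leftarrow y_J$.
4. Using $\ell$ further rounds, set $h_p\leftarrow h_p+\mathcal C_{1/8}(\nabla f_p(\bar x)-h_p)$.
5. Set $(A,y_0,z_0)\leftarrow(W_\ell,y_\ell,z_\ell)$.

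### 3.3 Optimized Fast–Slow Update

When $\tau=1$, waiting for the slow message only doubles the number of steps, so the question is about the constant. Algorithm 2 is a fast–slow form of the optimized gradient method [8]. It uses the previous compression error, amplified by about $1/q$, to *predict* the next gradient. The receiver can form this prediction because the slow channel reveals that error.

**Algorithm 2: Optimized fast–slow update**

*Parameters:* $\eta=\frac{2-q}{1+q}$, $\ a_t=\eta t/2$, $\ A_t=\eta t(t+1)/4$.

*Initialize* $x_1=z_0=h_1=0$. *For $t=1,2,\dots$, with $g_t=\nabla f(x_t)$:*

1. Compress: $\tilde g_t=h_t+\mathcal C_q(g_t-h_t)$.
2. Fast update: $x_{t+1}=\big[A_t(x_t-\tilde g_t)+a_{t+1}(z_{t-1}-a_t\tilde g_t)\big]/A_{t+1}$.
3. Slow update, once $g_t$ arrives: $y_t=x_t-g_t$, $\ z_t=z_{t-1}-a_tg_t$, and $h_{t+1}=\frac{A_t}{qA_{t+1}}(g_t-\tilde g_t)$.

*After $T$ steps, output $y_{T-1}$.*

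## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Arbitrary Latency

**Assumption 4.1.** Each $f_p$ is convex and $L$-smooth, with $\|\nabla f_p(0)\|\le LR$. The average $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Definition 4.2 (Fast–slow protocol).** In round $t\le T$, the workers simultaneously broadcast two messages each. The fast message has $\lfloor bd\rfloor$ bits and is delivered at the end of round $t$. The slow message has $\lfloor Kd\rfloor$ bits and is delivered at the end of round $t+\tau$. A message is any measurable function of the sender's entire function $f_p$, a shared random seed, and the messages already delivered. The output $\hat x$ is a function of the seed and the delivered messages.

Let $\mathcal E$ be the infimum over protocols of the worst-case value of $\mathbb E f(\hat x)-f(x^*)$ under Assumption 4.1.

**Theorem 4.3 (Optimal fast–slow rate).** *There are absolute constants $c_*,C_*>0$ with the following property. Let $n\ge2$, $b>0$, $K\ge4$, let $\tau\ge0$ be an integer, and let*
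$$T\ge C_*\big(1+\min\{\tau,1/b\}\big)\log(2n).$$
*Then for all $d\ge d_0(n,b,\tau,K,T)$,*
$$c_*\frac{s^2LR^2}{T^2}\le\mathcal E\le C_*\frac{s^2LR^2}{T^2},\qquad s=1+\min\Big\{\tau,\sqrt{\frac\tau{nb}},\frac1{b\sqrt n}\Big\}.$$
*The upper bound uses at most one local gradient per worker per round. The lower bound holds even for quadratics with a common minimizer.*

Thus $s$ is the factor by which the number of rounds grows, compared with uncompressed acceleration.

**Table 2: The three regimes, for $\tau\ge1$.**

| Fast bit rate | $s-1$ | Channels needed |
|---|---|---|
| $b\le1/(n\tau)$ | $\tau$ | slow |
| $1/(n\tau)\le b\le1/\tau$ | $\sqrt{\tau/(nb)}$ | both |
| $b\ge1/\tau$ | $1/(b\sqrt n)$ | fast |

An unbounded latency can be hidden at constant cost exactly when $b=\Omega(\min\{\tau/n,1/\sqrt n\})$. For example, take $\tau=n^{1/4}$ and $b=n^{-3/4}$. Either channel alone has slowdown of order $n^{1/4}$, while the two together have constant slowdown. Increasing the slow precision beyond four bits per coordinate never improves the order of the rate.

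### 4.2 One-Step Latency

The analysis in [1] treats compression as one operator applied to the averaged gradient. We do the same here, and allow every deterministic encoder and update rule.

**Definition 4.4 (One-step method).** The point $x_1$ is fixed. At step $t\le T$, an encoder that has seen $(f(x_i),\nabla f(x_i))_{i\le t}$ emits $\lfloor bd\rfloor$ bits. The point $x_{t+1}$ is any function of the first $t$ encoded messages and the exact data $(f(x_i),\nabla f(x_i))_{i\le t-1}$. The output is $x_{T+1}$.

Let $\mathcal E_1$ be the minimax error of deterministic one-step methods over convex $L$-smooth functions with a minimizer of norm at most $R$.

**Theorem 4.5 (Exact cost of $b$ fast bits).** *For $b\ge0$ and $T\ge2$, both $\liminf_{d\to\infty}\mathcal E_1$ and $\limsup_{d\to\infty}\mathcal E_1$ have the form*
$$\Big(1+\frac3{2^{b+1}-1}\Big)\Big(1+O\Big(\frac{\log T}T\Big)\Big)\frac{LR^2}{T^2},$$
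*with an absolute implied constant. Algorithm 2 attains the upper bound as $q\downarrow2^{-b}$, with $q=1$ when $b=0$.*

**Table 3: Asymptotic cost relative to the optimal uncompressed method.**

| Fast bits $b$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Error factor | 4 | 2 | 10/7 | 34/31 | 514/511 |
| Step factor | 2 | 1.414 | 1.195 | 1.047 | 1.003 |

### 4.3 Intuition for the Lower Bounds

For Theorem 4.3, groups of workers receive independent random subspaces and must find a vector near their intersection. Dagan, Kur and Shamir [15] study a related null-vector problem. The proof has three parts.

First, the output of any protocol is approximately a sum of vectors, one per message, each pointing in a direction that was unpredictable before that message. We choose the scale by a pigeonhole argument, as in spectral proofs of regularity lemmas.

Second, we rerun a short time window many times, keeping one group's input and resampling the others. That group's old messages are the same in every rerun, so their length becomes negligible per rerun. Only its fast bits can respond to the new directions. This resembles the multi-instance method for algorithms with advice [16].

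Third, an energy inequality converts this limited response into slow convergence. It is inspired by the numerical-radius bound of Haagerup and de la Harpe [17].

Theorem 4.5 uses a resisting oracle in the tradition of [9]. Each hard gradient contains a new direction and the part of the previous direction that the fast message failed to convey.

## 5 Conclusion

We determined how fast bits, latency and the number of workers jointly control smooth convex optimization, and found the exact leading constant at one-step latency.

The results have limits. The dimension threshold in Theorem 4.3 is very large and is not made explicit. The model charges for broadcasting but not for receiving, and the upper bounds use exact local gradients. Theorem 4.5 makes no claim about randomized methods.

## References

[1] J. Jia, C. Xie, F. Ye, H. Feng, H. Lu, D. Wang, H. Lin, Z. Zhang, X. Liu. DUO: No compromise to accuracy degradation. 2025.

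[2] S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

[3] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[4] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.

[5] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[6] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[7] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[8] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. Math. Programming, 2016.

[9] Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity, 2017.

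[10] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. IEEE Trans. Inf. Theory, 2022.

[11] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[12] G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.

[13] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[14] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[15] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[16] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

[17] U. Haagerup, P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. Proc. AMS, 1992.

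[18] C. A. Rogers. Covering a sphere with spheres. Mathematika, 1963.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

## A Proofs

Auxiliary notation is local to each subsection. We use two published results.

**Covering** [18]. For fixed $q\in(0,1)$, the unit ball of $\mathbb R^d$ can be covered by $q^{-d}e^{o(d)}$ balls of radius $q$.

**Concentration** [19, Theorem 5.17]. If $O$ is uniform on $SO(d)$ and $F$ is $\Lambda$-Lipschitz in Frobenius norm, then $\Pr(F(O)>\mathbb EF(O)+a\Lambda)\le e^{-(d-2)a^2/24}$.

We also use the standard inequality for convex $1$-smooth functions:
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2.\tag{1}$$

### A.1 Proof of Lemma 3.1

(a) Round $\|v\|$ without bias to an adjacent multiple $\nu$ of $\zeta$, so that $\operatorname{Var}\nu\le\zeta^2/4$. Sending $\nu$ takes a number of bits independent of $d$. Use the remaining $B\ge0.9bd$ bits for the signs of $\langle\xi_i,v\rangle$, where the $\xi_i$ are shared independent standard Gaussian vectors. Set
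$$\mathcal Q(v)=\nu\sqrt{\pi/2}\;B^{-1}\sum_{i=1}^B\operatorname{sign}\langle\xi_i,v\rangle\,\xi_i .$$
This is unbiased. Its variance is at most $\frac{\pi d}{2B}\mathbb E\nu^2+\operatorname{Var}\nu\le\frac2b(\|v\|^2+\zeta^2)$.

(b) Choose $q'\in(2^{-b},q)$. For $i=0,1,\dots$, cover the ball of radius $\zeta(q/q')^i$ by balls whose radius is $q'$ times its own. Stop once the radius reaches $G$. The centers, together with $0$, number at most $q'^{-d}e^{o(d)}\le2^{\lfloor bd\rfloor}$. Map $v$ to the nearest of them. The error is at most $\|v\|$, and at most $q\max\{\|v\|,\zeta\}$ when $\|v\|\le G$. ∎

### A.2 Upper Bound in Theorem 4.3

Take $L=R=1$ and write $F=f-f(x^*)$. We may assume $b\le1$, because $s\le2$ at $b=1$.

All iterates of Algorithm 1 lie in the unit ball, where $\|\nabla f_p\|\le2$. By induction $\|h_p\|\le3$, so Lemma 3.1 applies with $G=5$.

**One step.** Condition on the state at the start of an epoch. Put
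$$H=\frac1n\sum_p\|h_p-\nabla f_p(\bar x)\|^2,\qquad D_t=f(\bar x)-f(x_t)-\langle\nabla f(x_t),\bar x-x_t\rangle,$$
and $\Delta_t=z_t-z_{t-1}$. By (1), $\frac1n\sum_p\|\nabla f_p(x_t)-\nabla f_p(\bar x)\|^2\le2D_t$. Given the past, $\xi_t=g_t-\nabla f(x_t)$ has mean zero. Since $a^2\le\Gamma A$,
$$a^2\,\mathbb E_t\|\xi_t\|^2\le\frac{2a^2}{nb}(4D_t+2H+\zeta^2)\le\frac c8(4D_t+2H+\zeta^2).$$

We have $B_ty_t=W_{t-1}y_{t-1}+c\bar x+az_t$ and $a^2\le B_t/4$. Smoothness and convexity therefore give
$$B_tF(y_t)\le W_{t-1}F(y_{t-1})+cF(\bar x)-cD_t+a\langle\nabla f(x_t),z_t-x^*\rangle+\tfrac18\|\Delta_t\|^2.$$
The projection step gives
$$a\langle g_t,z_t-x^*\rangle\le\tfrac12\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\|\Delta_t\|^2\big).$$
Finally, $\langle\xi_t,z_{t-1}-x^*\rangle$ has mean zero, and $-a\langle\xi_t,\Delta_t\rangle\le a^2\|\xi_t\|^2+\frac14\|\Delta_t\|^2$.

**One epoch.** Mark the next epoch's quantities by $+$. Then $A^+=W_\ell\le\frac32A$ and $B_t=W_t+A^+/\ell$. Summing the inequalities above and averaging over $J$ yields
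$$\begin{aligned}\mathbb E\Big[A^+\big(F(y_\ell)+F(\bar x^+)\big)+\tfrac12\|z_\ell-x^*\|^2\Big]\le{}&A\big(F(y_0)+F(\bar x)\big)+\tfrac12\|z_0-x^*\|^2+\tfrac{AH}4+\tfrac{A\zeta^2}8\\&-\mathbb E\sum_t\Big(\tfrac c2D_t+\tfrac18\|\Delta_t\|^2\Big).\end{aligned}$$

To bound $H^+$, split $\nabla f_p(y_J)-h_p$ at the points $x_J$ and $\bar x$. This gives
$$H^+\le\tfrac1{64}\big(\zeta^2+3\|y_J-x_J\|^2+6D_J+3H\big).$$
Since $c\|y_t-x_t\|^2\le\frac14\|\Delta_t\|^2$, it follows that
$$A^+\mathbb EH^+\le\tfrac3{128}\Big[A\zeta^2+3AH+\mathbb E\sum_t\big(\tfrac34\|\Delta_t\|^2+6cD_t\big)\Big].$$

Adding the two estimates shows that
$$\Psi=A\big(F(y_0)+F(\bar x)+H\big)+\tfrac12\|z_0-x^*\|^2$$
satisfies $\mathbb E\Psi^+\le\Psi+A\zeta^2$. Initially $\Psi\le5/2$. The weights are deterministic and independent of $d$ and $\zeta$. We can therefore fix $\zeta$ so small that $\mathbb EF(\bar x)\le3/A$ at the end.

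**Growth of $A$.** The recursion is $A^+=A+\frac12\min\{A,\ell\sqrt{\Gamma A}\}$. Since $\ell^2\Gamma\le n$, we have $A\ge\ell^2\Gamma$ after $\lceil\log_{3/2}n\rceil$ epochs. From then on, $\sqrt A$ grows by at least $\ell\sqrt\Gamma/5$ per epoch. An epoch takes $2\ell$ rounds, so the assumption on $T$ gives $A=\Omega(\Gamma T^2)$ at the end. For $\tau\ge1$, the error is thus
$$O\Big(\frac{1+\ell/(nb)}{T^2}\Big)=O\Big(\frac{1+\min\{\tau/(nb),\,1/(nb^2)\}}{T^2}\Big).$$

Alternatively, run the algorithm with parameters $b=\ell=1$, sending everything through the slow channel and waiting for delivery. Then $\Gamma\ge1/8$, the condition $A\ge\ell^2\Gamma$ holds from the start, and an epoch takes $2(\tau+1)$ rounds. The error is $O((\tau+1)^2/T^2)$, which also covers $\tau=0$. Choose the better of the two protocols. ∎

### A.3 Lower Bound in Theorem 4.3

#### Phased protocols

Fix $m\ge2$, $k\ge1$, $N$ and $K$. Put
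$$\kappa=k+1,\qquad\epsilon=\frac1{40\kappa},\qquad\beta=\frac1{5000},\qquad C_1=14000 .$$
Player $j\in[m]$ holds a uniformly random orthogonal projection $P_j$ of rank $\alpha d=\lfloor(1-\epsilon)d/m\rfloor$. The projections are independent. Let $e$ be a fixed unit vector.

A *phased protocol* is a deterministic protocol with $N$ public messages. Speakers and lengths are fixed in advance, and each length is at most $Kd$. The messages form $k$ consecutive phases and are of two types.

- A *prepared* message depends only on its speaker's input and on earlier phases.
- A *live* message may depend on its speaker's input and all earlier messages. Each player sends at most $\beta d$ live bits per phase.

Write $\Pi_t$ for the first $t$ messages and $o(t)$ for the speaker of message $t$. Fixing $\Pi_t$ constrains each input separately. Hence the inputs are independent given $\Pi_t$.

**Proposition A.1.** *For $d\ge d_0(m,k,N,K)$, every vector $x$ determined by the transcript of a phased protocol satisfies, with probability at least $1/2$,*
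$$\langle e,x\rangle^2\le C_1\kappa\sum_j\|P_jx\|^2 .$$

#### Step 1: Decomposing the output

Call $(v_0,\dots,v_N)$ *$\theta$-diffuse* if each $v_t$ is a function of $\Pi_t$ with $\|v_t\|\le1$, and
$$\mathbb E[v_tv_t^\top\mid\Pi_{t-1}]\preceq\theta I\qquad(t\ge1).$$
In particular, $v_0$ is deterministic.

**Lemma A.2.** *For every $\eta\in(0,1)$ and $\vartheta:\mathbb N\to(0,1)$, there is $M_0=M_0(N,\eta,\vartheta)$ with the following property. For every unit vector $x$ determined by $\Pi_N$, there is a list of $M\le M_0$ sequences, each $\vartheta(M)$-diffuse, such that with probability at least $3/4$ some sequence in the list has $\|x-\sum_tv_t\|\le\eta$.*

*Proof.* Let $\delta=(\eta/(16N))^2$ and $M(\lambda)=\lceil(1+4(N+1)/\eta)^{(N+1)/\lambda}\rceil$. Define
$$\lambda_1=\tfrac12,\qquad\lambda_{a+1}=\lambda_a\min\{\delta,\vartheta(M(\lambda_a))\}.$$
The matrices $\rho_t=\mathbb E[xx^\top\mid\Pi_t]$ have trace one. For $(\lambda',\lambda)=(\lambda_{a+1},\lambda_a)$, let $Q_t$, $B_t$, $D_t$ be the spectral projections of $\rho_t$ onto $(\lambda,1]$, $(\lambda',\lambda]$, $[0,\lambda']$. The middle intervals are disjoint for different $a$. Hence some $a\le\lceil(N+1)/\delta\rceil$ satisfies
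$$\sum_{t=0}^N\mathbb E\operatorname{tr}(B_t\rho_t)\le\delta.$$
Fix this $a$. Then $\mathbb E\|B_tx\|^2\le\delta$. Also, since $\operatorname{rank}Q_{t-1}\le1/\lambda$,
$$\mathbb E\|(I-D_{t-1})D_tx\|^2\le\lambda'\,\mathbb E\operatorname{rank}(I-D_{t-1})\le\lambda'/\lambda+\mathbb E\operatorname{tr}(B_{t-1}\rho_{t-1})\le2\delta .$$

Apply the identity
$$Q_t-Q_{t-1}-D_{t-1}Q_t=B_{t-1}-(I-D_{t-1})B_t-(I-D_{t-1})D_t$$
to $x$ and sum over $t\ge1$. Set $D_{-1}=I$ and note that $Q_Nx=x$. We find that $x-\sum_{t=0}^ND_{t-1}Q_tx$ has $L^2$ norm at most $4N\sqrt\delta=\eta/4$. Its norm is therefore at most $\eta/2$ with probability at least $3/4$.

Write $Q_t=U_tU_t^\top$, where $U_t$ is determined by $\Pi_t$ and has orthonormal columns, padded with zeros to $\lfloor1/\lambda\rfloor$ columns. Fix an $\eta/(2N+2)$-net of the unit ball of $\mathbb R^{\lfloor1/\lambda\rfloor}$ of the usual volumetric size. List all sequences
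$$v_t=D_{t-1}U_t\chi_t,\qquad\chi_0,\dots,\chi_N\text{ in the net}.$$
With repetitions, the list has $M(\lambda)$ members. Choosing $\chi_t$ near $U_t^\top x$ gives the required approximation. Each member is $\vartheta(M(\lambda))$-diffuse, because $U_t\chi_t\chi_t^\top U_t^\top\preceq Q_t\preceq\rho_t/\lambda$ implies
$$\mathbb E[v_tv_t^\top\mid\Pi_{t-1}]\preceq\lambda^{-1}D_{t-1}\rho_{t-1}D_{t-1}\preceq(\lambda'/\lambda)I .$$
The bound on $a$ gives $M_0$. ∎

#### Step 2: What a player can respond to

**Lemma A.3.** *Let $d\ge50$, and let $P$ be a uniformly random projection of rank $\alpha d$. For every fixed matrix $A$ and every $a>0$,*
$$\Pr\big(|\operatorname{tr}((P-\alpha I)A)|>a\|A\|_F\big)\le2e^{-da^2/100}.\tag{2}$$
*For fixed $U,V\in\mathbb R^{d\times r}$ with $r\le d/2$ and $U^\top V=0$,*
$$\Pr\big(\operatorname{tr}(PUV^\top)>a\|PUV^\top\|_F\big)\le e^{-da^2/100}.\tag{3}$$

*Proof.* For (2), write $P=OP_0O^\top$. The trace has mean zero and is $2\|A\|_F$-Lipschitz in $O$.

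For (3), let $O$ fix the column space of $U$ and rotate its orthogonal complement uniformly, independently of $P$. Then $OPO^\top$ has the law of $P$, and $OPO^\top UV^\top=OPUV^\top$. Condition on $P$. The norm $\|OPUV^\top\|_F$ is then constant. The trace is Lipschitz in $O$ with this constant, and it has mean zero because $U^\top V=0$. Apply concentration in dimension at least $d/2$. ∎

For the next two lemmas, consider a sequence of phased protocols with $d\to\infty$, each equipped with a $\theta$-diffuse sequence, where $\theta\to0$. Keep $m,k,N,K$, the speakers, the phases and the message types fixed. Write $X\approx Y$ if $X-Y\to0$ in probability, and $X\lessapprox Y$ if $(X-Y)_+\to0$ in probability.

Let $y_i$ be the sum of the $v_t$ in phase $i$. Let $y_{ij}$ be the part of that sum with speaker $j$, and let $u_{ij}=y_i-y_{ij}$.

**Lemma A.4.** *The following relations hold.*

1. *$\langle e,v_t\rangle\approx0$ for $t\ge1$, and $\langle v_{t'},v_t\rangle\approx0$ for $t'<t$.*
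2. *$\langle v_{t'},P_jv_t\rangle\approx0$ if $t'<t$ and $o(t)\ne j$.*
3. *$\|P_jv_t\|^2\approx\alpha\|v_t\|^2$ if $t=0$ or $o(t)\ne j$.*
4. *$-\langle y_{ij},P_ju_{ij}\rangle\lessapprox\frac14\sqrt\alpha\,\|y_{ij}\|\,\|u_{ij}\|$.*

*Proof.* Suppose $\|z\|\le1$ and, given $\Pi_{t-1}$, the vector $z$ is independent of $P_{o(t)}$. Diffuseness gives
$$\mathbb E\langle z,v_t\rangle^2\le\theta.\tag{4}$$
Taking $z=e$, $z=v_{t'}$ and $z=P_jv_{t'}$ proves parts 1 and 2.

*Replicas.* Fix a player $j$, a time $t_0$, and an integer $r$ independent of $d$. Run the protocol to time $t_0$. Draw $r$ independent seeds, independent of all inputs. Use seed $a$ and $\Pi_{t_0}$ to resample the other players' inputs from their conditional law. Continue the protocol with these inputs and the original $P_j$, and call the result replica $a$. The replicas have three properties.

- **(R1)** Each has the law of the original run, and they are i.i.d. given $(P_j,\Pi_{t_0})$. By Jensen's inequality, an event of probability at least $\gamma$ occurs in all of them with probability at least $\gamma^r$.
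- **(R2)** If $t>t_0$ and $o(t)\ne j$, then $\langle z,v_t^a\rangle\approx0$ for every bounded $z$ determined by $P_j$ and the other replicas. Indeed, given $\Pi_{t_0}$, the matrix $P_j$ and all resampled inputs are independent. Conditioning further on $\Pi^a_{t-1}$ constrains them separately, so (4) applies.
- **(R3)** Given the seeds, $P_j$ is still uniform. The replica transcripts are determined by $\Pi_{t_0}$ and the messages of player $j$.

*Part 3.* The case $t=0$ follows from (2). Suppose the claim fails for some $t\ge1$. Then along a subsequence, for some $\gamma>0$ and a fixed sign, $\pm\langle v_t,(P_j-\alpha I)v_t\rangle>\gamma$ has probability at least $\gamma$.

Take $t_0=t-1$ and $A=\sum_av_t^a(v_t^a)^\top$. By (R2), $\|A\|_F^2\lessapprox r$. By (R1), with probability at least $\gamma^r-o(1)$,
$$|\operatorname{tr}((P_j-\alpha I)A)|>\gamma\sqrt{r/2}\,\|A\|_F .$$
Given the seeds, $A$ belongs to a fixed list of at most $2^{NKd}$ matrices. By (R3), (2) and a union bound, the displayed event has probability at most $2^{NKd+1}e^{-d\gamma^2r/200}$. For a sufficiently large fixed $r$, this tends to zero, a contradiction.

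*Part 4.* Suppose that, along a subsequence, the left side exceeds the right side by $\gamma$ with probability at least $\gamma$. On this event $\|u_{ij}\|,\|y_{ij}\|\ge\gamma/N$. Let $t_0$ be the end of phase $i-1$, and work on the event that the violation occurs in every replica.

Let $U$ have columns $u^a_{ij}/\|u^a_{ij}\|$, and let $V_0$ have columns $-y^a_{ij}/\|y^a_{ij}\|$. Parts 1–3 control the diagonal entries below, and (R2) controls the others:
$$U^\top U\approx I,\qquad U^\top P_jU\approx\alpha I,\qquad U^\top V_0\approx0 .$$
Obtain $V$ by projecting the columns of $V_0$ orthogonally to the column space of $U$. Then $\|V-V_0\|_F\approx0$, so
$$\tfrac14r\sqrt\alpha\lessapprox\operatorname{tr}(P_jUV^\top),\qquad\|P_jUV^\top\|_F^2=\operatorname{tr}(U^\top P_jU\,V^\top V)\approx\alpha r .$$
Thus, with probability at least $\gamma^r-o(1)$,
$$\operatorname{tr}(P_jUV^\top)>\tfrac15\sqrt r\,\|P_jUV^\top\|_F .$$

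The prepared messages of player $j$ in phase $i$ are **the same in every replica**. Together with $\Pi_{t_0}$, they contain at most $NKd$ bits. The live messages of player $j$ add at most $\beta d$ bits per replica. Given the seeds, $(U,V)$ therefore belongs to a fixed list of at most $2^{NKd+r\beta d}$ pairs. By (3), the last event has probability at most
$$2^{NKd+r\beta d}\,e^{-rd/2500}.$$
Since $\beta=1/5000$, this tends to zero for a sufficiently large fixed $r$, a contradiction. ∎

#### Step 3: The energy inequality

Define the quadratic form
$$\Lambda(y)=\langle e,y\rangle^2+\|y\|^2/\kappa-C_1\kappa\sum_j\|P_jy\|^2 .$$

**Lemma A.5.** *The vector $y=\sum_{t=0}^Nv_t$ satisfies $\Lambda(y)\lessapprox0$.*

*Proof.* All vectors below are bounded and all sums have a bounded number of terms. We may therefore add and multiply the relations of Lemma A.4. Put
$$\varrho^2=\sum_j\|P_jy\|^2,\qquad z_i=\sum_{i'\ge i}y_{i'},\qquad\phi_i^2=\sum_j\|P_jz_i\|^2,\qquad\sigma^2=(m-1)\alpha,$$
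with $z_{k+1}=0$. For large $d$ we have $0.7\le\sigma\le1$.

*Every tail has small energy.* Fix $i\ge1$ and let $z=z_i$. Let $z^j$ be its part with speaker $j$, and let $u^j=z-z^j$. Parts 1–3 give
$$\sum_j\|z^j\|^2\approx\|z\|^2,\qquad\sum_j\|u^j\|^2\approx(m-1)\|z\|^2,\qquad\|P_ju^j\|^2\approx\alpha\|u^j\|^2 .$$
The projection $P_j$ does not increase the norm of $z-\frac m{m-1}u^j=z^j-\frac1{m-1}u^j$. Hence
$$\|P_jz\|^2-\frac{2m}{m-1}\langle P_jz,u^j\rangle+\frac{m^2\alpha}{(m-1)^2}\|u^j\|^2\lessapprox\|z^j\|^2+\frac{\|u^j\|^2}{(m-1)^2}.$$
Summing over $j$ and using $m\alpha\to1-\epsilon$ gives
$$\phi_i^2\lessapprox\frac{2m}{m-1}\sum_j\langle P_jz,u^j\rangle+\frac{m\epsilon}{m-1}\|z\|^2 .$$
By part 2, $\langle P_jz,u^j\rangle\approx\langle P_jy,P_ju^j\rangle$. Cauchy–Schwarz and $\|z\|\lessapprox\|y\|$ now yield
$$\phi_i^2\lessapprox4\varrho\|y\|+2\epsilon\|y\|^2.\tag{5}$$

*Every phase is controlled by the next tail.* By parts 1–3,
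$$\langle P_jy,P_ju_{ij}\rangle\approx\alpha\|u_{ij}\|^2+\langle y_{ij},P_ju_{ij}\rangle+\langle P_jz_{i+1},P_ju_{ij}\rangle .$$
Sum over $j$, and apply part 4 and Cauchy–Schwarz:
$$\sigma^2\|y_i\|^2\lessapprox\sigma\|y_i\|\big(\varrho+\tfrac14\|y_i\|+\phi_{i+1}\big).$$
Therefore $0.45\|y_i\|\lessapprox\varrho+\phi_{i+1}$. The same holds for $y_0:=v_0=y-z_1$, since part 3 and the triangle inequality give $\sqrt{m\alpha}\,\|v_0\|\lessapprox\varrho+\phi_1$. Combining with (5),
$$\|y_i\|^2\lessapprox10\big(\varrho^2+4\varrho\|y\|+2\epsilon\|y\|^2\big)\qquad(0\le i\le k).\tag{6}$$

Sum these $\kappa$ inequalities. As $20\kappa\epsilon=1/2$, we obtain $\|y\|^2\lessapprox20\kappa\varrho^2+80\kappa\varrho\|y\|$, and so $\|y\|\lessapprox81\kappa\varrho$. Substituting into (6) gives
$$\langle e,y\rangle^2\approx\langle e,v_0\rangle^2\le\|v_0\|^2\lessapprox6600\kappa\varrho^2 .$$
The claim follows from $6600+81^2\le C_1$. ∎

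*Proof of Proposition A.1.* There are finitely many patterns of speakers, phases and types. So Lemma A.5 implies the following uniform statement, since otherwise its failures would form a counterexample sequence. For each $\gamma>0$, there are $\theta(\gamma)\in(0,1)$ and $d(\gamma)$ such that, for $d\ge d(\gamma)$, every $\theta(\gamma)$-diffuse sequence of every phased protocol satisfies
$$\Pr\Big(\Lambda\Big(\sum_tv_t\Big)>\gamma\Big)\le\gamma .$$

The proposition is homogeneous in $x$ and trivial where $x=0$, so assume $\|x\|=1$. Choose $\eta=\eta(m,k)$ so that moving a unit vector by at most $\eta$ changes $\Lambda$ by at most $1/(2\kappa)$. Apply Lemma A.2 with
$$\vartheta(M)=\theta(\gamma_M),\qquad\gamma_M=\min\{1/(2\kappa),\,1/(4M)\},$$
and take $d\ge\max_{M\le M_0}d(\gamma_M)$.

By a union bound, with probability at least $1/2$ every listed sum has $\Lambda\le1/(2\kappa)$ and one of them is within $\eta$ of $x$. Then $\Lambda(x)\le1/\kappa$, which is the claim. ∎

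#### Step 4: Reduction from fast–slow protocols

**The instance.** Choose a group size $g\le n/2$ and form $m=\lfloor n/g\rfloor$ groups. For a number of phases $k$ specified below, set $h=R\sqrt{\epsilon/2}$. Give each worker in group $j$ the function
$$f_p(x)=\frac L4\Big[\|P_jx\|^2+\frac1m(\langle e,x\rangle-h)^2\Big].$$
Any remaining workers receive the zero function, and everyone can simulate them. Each $f_p$ is convex and $L$-smooth, with $\|\nabla f_p(0)\|\le LR$.

The common kernel $\mathcal N$ of the projections has a rotation-invariant law and dimension at least $\epsilon d$. Thus the projection $e'$ of $e$ onto $\mathcal N$ has $\|e'\|^2\ge\epsilon/2$ with probability $1-o(1)$. On this event, every $f_p$ vanishes at $x^*=he'/\|e'\|^2$, and $\|x^*\|\le R$. So Assumption 4.1 holds.

Fix the protocol's seed, and suppose that the groups can simulate it by a phased protocol with $k$ phases. By Proposition A.1, with probability at least $1/2-o(1)$ the instance is admissible and
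$$f(\hat x)\ge\frac{gL}{4n}\min_{a\in\mathbb R}\Big[\frac{a^2}{C_1\kappa}+(a-h)^2\Big]=\frac{gLh^2}{4n(1+C_1\kappa)} .$$
The dimension threshold does not depend on the seed. Averaging over seeds gives
$$\mathcal E=\Omega\Big(\frac gn\cdot\frac{LR^2}{k^2}\Big).\tag{7}$$

**First simulation.** Take $g=\lfloor n/2\rfloor$ and make each round a phase. All messages are prepared. Then (7) gives $\mathcal E=\Omega(LR^2/T^2)$. This proves the lower bound when $b>\beta$, because then $s\le1+1/\beta$.

**Second simulation.** For $b\le\beta$, set
$$\ell=\min\{\tau+1,\lfloor\beta/b\rfloor\},\qquad g=\min\{\lfloor\beta/(b\ell)\rfloor,\lfloor n/2\rfloor\}.$$
Cut time into blocks of $\ell$ rounds, with one phase per block. The fast messages of a block are its live messages, and each group sends at most $g\ell bd\le\beta d$ such bits.

Since $\ell\le\tau+1$, no slow message is used in the block in which it is sent. Move it to the start of the next phase, where it is a prepared message. This gives $k=\lceil T/\ell\rceil+1=O(T/\ell)$ phases.

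Now $g/n=\Omega(\min\{1,1/(nb\ell)\})$ and $\ell=\Omega(\min\{\tau,1/b\})$. Hence (7) gives
$$\frac{T^2\mathcal E}{LR^2}=\Omega\Big(\min\Big\{\ell^2,\frac\ell{nb}\Big\}\Big)=\Omega\Big(\min\Big\{\tau^2,\frac\tau{nb},\frac1{nb^2}\Big\}\Big).$$
Together with the first simulation, this proves the lower bound. ∎

### A.4 Proof of Theorem 4.5

Take $L=1$. At $q=2^{-b}$, the constant in the theorem equals $\frac{2+2q}{2-q}$.

#### Upper bound

Take $R=1$ and $q\in(2^{-b},1]$, or $q=1$ if $b=0$. In Algorithm 2, the point $x_{t+1}$ uses only encoded messages and the exact gradients $g_1,\dots,g_{t-1}$. The algorithm is therefore a one-step method.

We always have $\|\mathcal C_q(v)-v\|\le\|v\|$ and $\|g_t\|\le\|x_t\|+1$. By induction, all compressor inputs are bounded by a number $G(T,q)$ independent of $d$ and $\zeta$. So Lemma 3.1(b) applies.

Put $\nu=2-\eta=q(1+\eta)$. The weights satisfy $A_t-A_{t-1}=a_t$, $\ a_t^2\le\eta A_t$, and $a_ta_{t+1}=\eta A_t$. The fast update can thus be rewritten as
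$$A_tx_t=A_{t-1}y_{t-1}+a_tz_{t-1}+\nu A_th_t.\tag{8}$$
This also holds for $t=1$, where terms multiplied by $A_0=0$ are omitted.

Let $F_t=f(x_t)-f(x^*)-\frac12\|g_t\|^2$. Smoothness gives $f(y_t)-f(x^*)\le F_t$, and (1) gives
$$F_t-F_{t-1}\le\langle g_t,y_t-y_{t-1}\rangle,\qquad F_t\le\langle g_t,y_t-x^*\rangle .$$
Weight these inequalities by $A_{t-1}$ and $a_t$, and use (8). The quantity $\Phi_t=A_tF_t+\frac12\|z_t-x^*\|^2$ then satisfies
$$\Phi_t-\Phi_{t-1}\le\nu A_t\langle g_t,h_t\rangle-\Big(A_t-\frac{a_t^2}2\Big)\|g_t\|^2\le\frac{\nu A_t}2\big(\|h_t\|^2-\|g_t-h_t\|^2\big).$$
The definition of $h_{t+1}$ and Lemma 3.1(b) give
$$A_{t+1}\|h_{t+1}\|^2\le A_t\big(\|g_t-h_t\|^2+\zeta^2\big).$$
Therefore $\Phi_t+\frac\nu2A_{t+1}\|h_{t+1}\|^2$ grows by at most $A_t\zeta^2$ in step $t$. It starts at no more than $1/2$, so
$$f(y_{T-1})-f(x^*)\le\frac1{2A_{T-1}}+T\zeta^2=\frac{2+2q}{2-q}\cdot\frac1{T(T-1)}+T\zeta^2 .$$
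Let $d\to\infty$, and then let $\zeta\downarrow0$ and $q\downarrow2^{-b}$.

#### Lower bound

Fix a one-step method and $0<q<2^{-b}$. We will choose vectors $u_1,\dots,u_{T+1}$ such that
$$\|u_i\|^2=2,\qquad\langle u_i,u_{i+1}\rangle=q,\qquad\langle u_i,u_j\rangle=0\ \ (|i-j|\ge2),\qquad u_i\perp x_t\ \ (i\ge t).\tag{9}$$
With $c_i=(2-q)/i$ and $\gamma_i=1/(i+1)$, define
$$\psi_i(y)=c_i+\gamma_i\langle u_i,y\rangle,\qquad f^{(t)}(x)=\min_y\Big[\max\{0,\psi_1(y),\dots,\psi_t(y)\}+\tfrac12\|x-y\|^2\Big].$$
These Moreau envelopes are convex and $1$-smooth. We answer query $t$ using $f^{(t)}$, and the final function is $f=f^{(T+1)}$.

**Choosing the vectors.** We set $u_t=r_{t-1}+w_t$ for unit vectors $r_{t-1}$ and $w_t$. Start with any unit $r_0\perp x_1$. At step $t\le T$, let $S$ be the orthogonal complement of
$$x_1,\dots,x_t,\quad r_0,\dots,r_{t-1},\quad w_1,\dots,w_{t-1}.$$
Its dimension is $D\ge d-3T$.

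The earlier answers are fixed, so $x_{t+1}$ has at most $2^{bd}$ possible values. Their projections onto $S$ lie on at most $2^{bd}$ lines through the origin. For a uniform unit vector in $S$, the squared distance to a fixed plane has law $\mathrm{Beta}((D-2)/2,1)$. Such a vector is therefore within distance $q$ of a given line with probability at most $q^{D-2}$.

For large $d$ we have $2^{bd}q^{D-2}<1$. Choose a unit $w_t\in S$ farther than $q$ from all these lines. This fixes answer $t$, the fast message, and $x_{t+1}$. The projection of $w_t$ onto $S\cap x_{t+1}^\perp$ has norm greater than $q$. Hence that subspace contains a unit vector $r_t$ with $\langle r_t,w_t\rangle=q$.

Finally, take $w_{T+1}$ orthogonal to all the preceding vectors, including $x_{T+1}$. These choices give (9).

**Consistency of the answers.** The minimizer defining $f^{(t)}(x_t)$ has the form $y=x_t-\sum_{i\le t}\lambda_i\gamma_iu_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. With $\lambda_0=0$, (9) gives
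$$\psi_t(y)=c_t-2\gamma_t^2\lambda_t-q\gamma_t\gamma_{t-1}\lambda_{t-1},\qquad\psi_{t+1}(y)=c_{t+1}-q\gamma_t\gamma_{t+1}\lambda_t,$$
and $\psi_i(y)=c_i\le c_{t+2}$ for $i\ge t+2$. Since $q\le1$,
$$c_t-c_{t+1}=\frac{2-q}{t(t+1)}\ge\max\{q\gamma_t\gamma_{t-1},\ 2\gamma_t^2-q\gamma_t\gamma_{t+1}\},\qquad c_t-c_{t+2}\ge2\gamma_t^2 .$$
For the second entry of the maximum, bound it by $\frac{(2-q)(t+3)}{(t+1)^2(t+2)}$ and use $t(t+3)\le(t+1)(t+2)$.

It follows that $\psi_i(y)\le\psi_t(y)$ for all $i>t$. Adding the later pieces thus changes neither the minimizer $y$ nor the minimum value. So $f$ and $f^{(t)}$ have the same value and the same gradient $x_t-y$ at $x_t$.

**The final error.** Let $\mu_i=1+2/i+\mathbf 1\{i\in\{1,T+1\}\}$ and
$$x^*=-\frac{2-q}{2+2q}\sum_{i=1}^{T+1}\mu_iu_i .$$
By (9), $\langle u_i,x^*\rangle\le-(2-q)(1+1/i)=-c_i/\gamma_i$ for every $i$. Hence $f(x^*)=0=\min f$. Moreover,
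$$\|x^*\|^2\le R_T^2:=\frac{(2-q)^2}{2+2q}\sum_i\mu_i^2=\frac{(2-q)^2}{2+2q}\big(T+O(\log T)\big).$$
The number $R_T$ does not depend on the method, so by scaling we may take $R=R_T$.

Since $x_{T+1}\perp u_{T+1}$, keeping only the last affine piece gives $f(x_{T+1})\ge c_{T+1}-\gamma_{T+1}^2$. Therefore
$$\frac{f(x_{T+1})-f(x^*)}{R^2}\ge\frac{2+2q}{2-q}\cdot\frac{1-O(\log T/T)}{T^2}.$$
Let $d\to\infty$, and then let $q\uparrow2^{-b}$. ∎
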